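# Beyond Harary Networks: How Many Links Deter Strategically Timed Node Attacks When Repair Is Costly

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the protection and recovery game of Chen, Touati and Zhu, the designer deters attacks with Harary networks. We ask how far this design can be improved when the attacker chooses the attack time after seeing the network. Let $\rho$ be the cost of a repair link and $a$ the repair delay, both in units of the attack cost. We fix $a$ and $\rho\ge1$, let the number $n$ of nodes grow, and assume that the horizon is long enough to pay for rebuilding the network after an early attack. Against link removals, a Harary network has optimal average degree up to rounding. Against node removals, Harary networks need degree at least $2\rho$. For $\rho\ge36$ we construct deterrent networks of average degree $\max\{\lfloor a+\rho\rfloor+1,\theta(\rho)\}+O(1/n)$, where $\theta(\rho)=\rho+2\sqrt\rho-1+O(\rho^{-1/2})$ is explicit. For $\rho\ge5000$, a Turán-type inequality shows that their number of links is optimal up to an additive constant. We also determine the limiting maximum tenacity of graphs of any fixed average degree $d\ge5200$. It is $d-2\sqrt d+3+O(d^{-1/2})$, while Harary graphs reach at most $d/2$.

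## I. Introduction

The operator of a power grid or a fleet of relay drones can prepare for sabotage by installing spare links and by standing ready to repair. Chen, Touati and Zhu [1] combine the two in a three-stage game of design, attack and recovery. Their basic defensive design is the Harary network [2], which attains a given link or node connectivity with the fewest links.

The designer in [1] knows when the attack will come, even when that time is optimized for the attacker. Uncertainty about the time and the cost of the attack is left there as future work. An attacker who picks the time after seeing the network is stronger. It can wait until repair is no longer worthwhile, and the more components it creates, the earlier that moment arrives. The designer must then make cuts into every number of components expensive at once.

Harary networks remain essentially optimal for this task if links are attacked. If nodes are attacked, they can use almost twice as many links as necessary. Our contributions, all for the long horizon specified in (1), are the following.

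1. For $\rho\ge36$, we construct networks that deter node attacks with average degree asymptotic to $\max\{\lfloor a+\rho\rfloor+1,\theta(\rho)\}$. A simple special case already beats Harary networks at $\rho=4$, $a<3$.
2. For $\rho\ge5000$, we prove a lower bound that matches the number of links up to a constant independent of $n$.
3. For any fixed average degree $d\ge5200$, one design deters every attacker that can be deterred asymptotically with that budget. In the same range we solve the maximum tenacity problem asymptotically.

### A. Related Work

Optimal design without recovery is studied in [3] for node attacks and in [4] for link attacks. Harary networks appear in both. Recent work on division games [5] concerns the complexity of attacking and defending a given graph.

A reward for each new component is the objective in Cunningham's optimal link attack problem [6]. Its node analogues are Chvátal's toughness [7], Enomoto's variant $\min|S|/(\omega(G-S)-1)$ [8], and tenacity [9]. Here $\omega$ counts components. Toughness is at most half the minimum degree of a noncomplete graph, a bound that comes from cuts into as few as two parts. Our question is governed by cuts into linearly many parts.

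Cheng, Li, Xu and Zhang [10] ask for the maximum tenacity with given order and size, and determine it for trees and unicyclic graphs. We know of no earlier asymptotic solution for large fixed average degree. Our networks are sparse versions of the product of two complete graphs, whose tenacity was found in [11].

Our lower bound extends the Turán and Caro–Wei bounds [12] from independent sets to induced unions of cliques, counting both components and nodes. Other refinements, such as [13], concern the independence number alone. The idea of passing from disjoint large cliques to an independent transversal comes from Rabern [14] and King [15]. We use the weighted transversal theorem of Aharoni, Berger and Ziv [16].

### B. Organization of the Paper

Section II defines the game, and Section III reduces deterrence to a cut condition. Section IV proves the matching bounds. Their consequences are in Section V, examples are in Section VI, and open cases are in Section VII.

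## II. Dynamic Game Formulation

Graphs are simple, with $n$ nodes and $m$ links. The closed neighborhood of $v$ is $N[v]$. Play takes place on the time interval $[0,1]$.

(i) At time $0$ the designer builds a connected graph $G$, paying $c_D$ per link.

(ii) The attacker sees $G$, chooses a time $\tau$, and removes a set $S$ at cost $c_A|S|$. The set consists of links in the *link game* and of nodes in the *node game*.

(iii) At time $\tau+\tau_R$, if this is before $1$, the designer may add links at cost $c_R$ each.

The network is down while its surviving nodes form at least two components. The attacker receives the total time down, the designer receives the remaining time, and each subtracts its own costs. As in [1], an indifferent attacker attacks and an indifferent designer does not repair.

We set $a=\tau_R/c_A$ and $\rho=c_R/c_A$. Throughout, we assume $\rho\ge1$ and
$$\tau_R+(n-1)c_R\le1. \tag{1}$$
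This is Regime 1 of [1], with its boundary, for an attack at time $0$. Asymptotic statements keep $a$ and $\rho$ fixed, and implied constants may depend on them.

*Remark:* The game in [1] is the link game with $c_R=c_D$ and with $\tau$ announced in advance. We allow $c_R=c_D$ everywhere except in Proposition 4.

## III. Dynamic Game Analysis

Call $G$ *deterrent* if every disconnecting attack, at every time, has negative payoff. A *cut* is a set $S$ with $\omega(G-S)\ge2$.

**Lemma 1.** *In either game, $G$ is deterrent if and only if every cut satisfies*
$$|S|>a+\rho\,(\omega(G-S)-1). \tag{2}$$

*Proof.* Joining $\omega$ components takes $\omega-1$ links, so the designer repairs exactly when $1-\tau-\tau_R>(\omega-1)c_R$. The outage then lasts $\tau_R$. Otherwise it lasts $1-\tau$. The longest outage is therefore $\tau_R+(\omega-1)c_R$, and (1) makes it attainable. Compare it with $c_A|S|$. ∎

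Put $d_0=\lfloor a+\rho\rfloor+1$. For $n>d_0$, isolating one node shows that a deterrent network has minimum degree at least $d_0$.

The Harary network $H_{k,n}$, for $2\le k<n$, joins nodes at distance at most $\lfloor k/2\rfloor$ on a ring and adds antipodal links if $k$ is odd. It has $\lceil kn/2\rceil$ links, and its node and link connectivities equal $k$ [2].

**Lemma 2.** *Let $n$ be large.*

*(i) In the link game, deterrence requires $m\ge\max\{d_0n/2,\ \rho(n-1)\}$, and $H_{k,n}$ is deterrent for $k=\max\{d_0,\lceil2\rho\rceil\}$.*

*(ii) In the node game, $H_{k,n}$ is not deterrent if $k<2\rho$.*

*Proof.* (i) The bound $\rho(n-1)$ follows by removing all links. In $H_{k,n}$, at least $k$ removed links leave each component. Hence $|S|\ge k\omega/2\ge d_0+\rho(\omega-2)$, which implies (2).

(ii) Let $s=\lfloor k/2\rfloor<\rho$. Keep every $(s+1)$st node, shifting the pattern on one half of the ring to avoid any antipodal links. After discarding $O(1)$ nodes where the halves meet, we have an independent set of size $\omega=n/(s+1)-O(1)$. Its complement has $s\omega+O(1)$ nodes and violates (2). ∎

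From now on we consider the node game.

## IV. Optimal Deterrence of Node Attacks

For $x>0$, let
$$\psi(x)=\max_{k=0,1,2,\dots}\big(2k-k(k+1)x\big).$$
On $(0,1]$ this convex function interpolates linearly between the values $\psi(1/k)=k-1$. It is the average degree of $n$ nodes divided into $xn$ cliques whose sizes differ by at most one. Define
$$\theta(\rho)=\min\{\psi(\nu)+\psi(\mu):\ \nu,\mu>0,\ \rho\nu+\mu=1\}. \tag{3}$$

**Proposition 1.** *Fix $a\ge0$ and $\rho\ge5000$, and assume (1). The minimum number of links of a deterrent network in the node game is*
$$\frac n2\max\{\lfloor a+\rho\rfloor+1,\ \theta(\rho)\}+O(1).$$
*The upper bound holds for all $\rho\ge36$.*

This follows from Propositions 2 and 3 below. We first describe $\theta$.

**Lemma 3.** *(i) For $\rho\ge1$,*
$$0\le\theta(\rho)-(\rho+2\sqrt\rho-1)\le\frac1{4\sqrt\rho},$$
*with equality on the left if $\rho$ is a perfect square.*

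*(ii) Some minimizer of (3) has $1/\nu$ or $1/\mu$ integral. At every minimizer, $\mu/\nu$ and $1/\mu-1$ differ from $\sqrt\rho$ by less than $1$.*

*(iii) The function $\theta$ is strictly increasing and has a continuous inverse $\sigma:[47,\infty)\to[36,\infty)$. For integers $d\ge47$,*
$$\sigma(d)=\max_{h=1,\dots,d+1}(d+2-h)(1-1/h).$$

*Proof.* (i) For $k\le1/x\le k+1$,
$$\psi(x)+1-1/x=x(1/x-k)(k+1-1/x)\in[0,x/4].$$
By Cauchy–Schwarz, a feasible pair has $1/\nu+1/\mu\ge(\sqrt\rho+1)^2$. Equality holds at $\mu=1/(\sqrt\rho+1)$ and $\nu=\mu/\sqrt\rho$, where $\nu+\mu=1/\sqrt\rho$. For square $\rho$, both reciprocals are integers.

(ii) The objective is piecewise linear in $\nu\in(0,1/\rho)$ and tends to infinity at both ends. Hence some minimizer is a breakpoint. At any minimizer put $z=\mu/\nu$, so that $1/\nu=\rho+z$ and $1/\mu=1+\rho/z$. By (i), $(z-\sqrt\rho)^2/z\le1/(4\sqrt\rho)$. If $|z-\sqrt\rho|\ge1$, the left side would be at least $1/(\sqrt\rho+1)$, a contradiction. The same argument applies to $\rho/z$.

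(iii) Decreasing $\rho$ allows a larger $\nu$ with the same $\mu$, which gives strict monotonicity. By (ii), for $\rho\ge36$ we minimize a continuous function over $z\in[\sqrt\rho-1,\sqrt\rho+1]$, so $\theta$ is continuous there. Also $\theta(36)=47$ and $\theta\to\infty$.

If $\theta(\rho)=d$ is an integer, then both $\psi(\nu)$ and $\psi(\mu)$ are integers at a breakpoint minimizer. Thus $\nu=1/K$ and $\mu=1/h$, with $K+h=d+2$ and $\rho=K(1-1/h)$. Conversely, each such pair with $K(1-1/h)\ge1$ gives $\theta(K(1-1/h))\le d$. ∎

### A. Upper Bound: Band Networks

**Proposition 2.** *For every real $d\ge47$ and all large $n$, there is a connected graph with $n$ nodes and $dn/2+O_d(1)$ links in which every cut satisfies*
$$|S|\ge\lfloor d\rfloor+\sigma(d)\,(\omega(G-S)-2). \tag{4}$$

Taking $d=\max\{d_0,\theta(\rho)\}$ gives the upper bound in Proposition 1.

We place the nodes in some cells of an array with $p$ rows and $q$ columns, at most one per cell. Two nodes are linked when they share a row or a column. Write
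$$\kappa=\frac np,\qquad y=\frac nq,\qquad \beta=\frac qp,\qquad r=\kappa-\beta=\beta(y-1),\qquad \delta=\lfloor\kappa\rfloor+\lfloor y\rfloor-2.$$
An attack that spares one node per column, and at least one per row, costs $r$ per component. We arrange the nodes so that no attack does much better.

**Definition 1 (Band network).** Suppose that $\kappa$ or $y$ is an integer and that $y\le p$. Row $i\in\mathbb Z_p$ has a node in column $j\bmod q$ for each integer $j\in[i\beta,i\beta+\kappa)$.

Rows have $\lfloor\kappa\rfloor$ or $\lceil\kappa\rceil$ nodes. Column $j$ meets the rows $i\in(j/\beta-y,\ j/\beta]$, so it has $\lfloor y\rfloor$ or $\lceil y\rceil$ nodes. There are thus exactly $n$ nodes, and
$$2m=n\big(\psi(p/n)+\psi(q/n)\big). \tag{5}$$

For nonintegral parameters, a small modification compensates for rounding.

**Definition 2 (Twisted band network).** Suppose also that $\beta,y\ge5$ and $p\ge10\kappa$. Let $L=\lfloor p/4\rfloor$, and let $F_i$ be the four columns in $[i\beta,i\beta+4)$. For all $i$ simultaneously, move the nodes of row $i+L$ in the columns $F_{i+L}$ to row $i$.

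Since $y\le L<p$, these nodes land in empty cells. Row sizes, column sizes and (5) are unchanged.

Give row $i$ the weight $w_i=(\text{size of row }i)-r$. The weights sum to $q$. For a set $X$ of rows, let $\Gamma(X)$ be the set of columns that it meets, and put
$$s(X)=|\Gamma(X)|-w(X).$$

**Lemma 4.** *Consider a band network with integers $\beta\ge1$, $y\ge2$ and with $p\ge2y$, or any twisted band network. Let $X$ be a nonempty proper set of rows, with complement $Y$. Then:*

*(i) $s(X)\ge r$ if $|X|\le p/2$;*

*(ii) $s(X)\ge\min\{w(Y),\ \delta-r\}$.*

*Proof.* The twisted case is proved in the Appendix. In the integral case, $w_i=\beta$. Row $i$ meets its own block $[i\beta,(i+1)\beta)$ of columns and the next $r$ columns.

If $X$ meets all columns, then $s(X)=w(Y)$. This is at least $\beta y\ge r$ when $|X|\le p/2$. Otherwise, walk backward from a missed column to the nearest block of a row in $X$. The $r$ columns after that block belong to $\Gamma(X)$ but to no block of $X$. So $s(X)\ge r$. Finally, $2r-\delta=(\beta-1)(y-2)\ge0$. ∎

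**Lemma 5.** *In the networks of Lemma 4, every cut satisfies $|S|\ge\delta+r(\omega(G-S)-2)$.*

*Proof.* Label each row and column by the component that contains its surviving nodes, and arbitrarily if it has none. Each of the $\omega$ labels occurs on a row and on a column. Let $X_1,\dots,X_\omega$ be the label classes of rows, with $X_1$ largest, and let $Y$ be the complement of $X_1$.

A node whose row and column have different labels lies in $S$. Select one such node for each $\ell$ and each column of $\Gamma(X_\ell)$ not labeled $\ell$. The number selected is at least
$$\sum_\ell|\Gamma(X_\ell)|-q=\sum_\ell s(X_\ell)\ge r(\omega-1)+s(X_1).$$
We are done if $s(X_1)\ge\delta-r$. Otherwise $s(X_1)\ge w(Y)$.

A column labeled $2$ has at least $\lfloor y\rfloor-|Y|$ nodes in rows of $X_1$. All of them lie in $S$, and at most one was selected. Since $w_i\ge\lfloor\kappa\rfloor-r\ge1$ and $Y$ is nonempty,
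$$|S|\ge r(\omega-1)+w(Y)-|Y|+\lfloor y\rfloor-1\ge r(\omega-1)+\delta-r.\qquad∎$$

*Proof of Proposition 2.* Take $\rho=\sigma(d)\ge36$ and a minimizer $(\nu,\mu)$ with an integral reciprocal. First let $n$ be a large multiple of that integer. Put $p=\lfloor\nu n\rfloor$ and $q=\lfloor\mu n\rfloor$. Then $\kappa$ or $y$ is an integer, and $\beta,y\ge5$ by Lemma 3(ii).

By (5), the twisted band network has $dn/2+O(1)$ links. Moreover,
$$r\ge\frac{1-\mu}{\nu}=\sigma(d),\qquad \delta\ge\lfloor1/\nu\rfloor+\lfloor1/\mu\rfloor-2=\lfloor d\rfloor.$$
The last equality holds because $\lfloor\psi(x)\rfloor=\lfloor1/x\rfloor-1$ on $(0,1]$ and one of $\psi(\nu),\psi(\mu)$ is an integer. Lemma 5 gives (4). In particular the empty set is not a cut, so the graph is connected.

For other $n$, replace one node by a clique of $O(1)$ copies with the same outside neighbors. Given a cut of the new graph, delete from the old graph each node all of whose copies were deleted. This costs no more and leaves the same number of components, so (4) persists. ∎

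### B. Lower Bound: A Turán-Type Inequality

**Proposition 3.** *For each $\rho\ge5000$ there is $\lambda\in[\rho,2\rho)$ with the following property. Every graph $G$ has a node set $S$ such that the components of $G-S$ are cliques with fewer than $2\rho$ nodes, and*
$$\rho\,\omega(G-S)-|S|\ \ge\ \frac{\theta(\rho)\,n-2m}{\lambda}. \tag{6}$$

In a deterrent network the left side of (6) is at most $\rho$. This follows from (2) if $S$ is a cut, and is immediate otherwise. Hence
$$m\ge\theta(\rho)\,n/2-\rho^2.$$
Together with the minimum degree bound, this completes Proposition 1.

We use two published results about a graph $H$ of maximum degree $\Delta$.

- **Caro–Wei [12].** $H$ has an independent set of size at least $\sum_v1/(\deg v+1)$.
- **Aharoni–Berger–Ziv [16]** (see also [17, Theorem 5]). Suppose the nodes are partitioned into blocks of equal size $b>2\Delta$ and carry rational weights $g$, of either sign. Then some independent set has one node in each block and weight at least $g(V(H))/b$.

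**Lemma 6.** *If the nodes of $H$ are partitioned into classes of size greater than $2\Delta$, then some independent set meets every class and has size at least $\sum_v1/(\deg v+1)$.*

*Proof.* Let $f(v)=1/(\deg v+1)$ and $g(v)=1-f(N[v])$. Then $g(V(H))=0$. Choose a block of size $b=2\Delta+1$ inside each class. Divide the other nodes into blocks of size $b$, padding with isolated nodes of weight zero.

The second result gives, after the padding is dropped, an independent set $I$ that meets every class and has $g(I)\ge0$. Thus $|I|\ge f(N[I])$. Extend $I$ by a Caro–Wei independent set of $H-N[I]$, which has size at least $f(V(H)\setminus N[I])$. ∎

*Proof of Proposition 3.*

**Step 1 (choice of $\lambda$).** Let $(\nu,\mu)$ minimize (3). By convexity, there is $\lambda$ such that $-\rho\lambda$ and $-\lambda$ are subgradients of $\psi$ at $\nu$ and $\mu$, respectively. Since $\mu<1$, we have $\lambda\ge2$. Put $T=\theta(\rho)+\lambda$ and $Z=T/2+1$. Adding the two subgradient inequalities gives, for all positive integers $K$ and $h$,
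$$\frac{\rho\lambda}K+\frac\lambda h+K+h-2\ge T. \tag{7}$$

For $P>0$, a positive integer $K$ with $K(K-1)\le P\le K(K+1)$ satisfies
$$P/K+K\le\sqrt{4P+1}\le2\sqrt P+1/(4\sqrt P).$$
Using this in (7) with $P=\rho\lambda$ and $P=\lambda$, and applying Lemma 3(i), we get
$$\lambda+(\sqrt\rho+1)^2\le2Z\le2(\sqrt\rho+1)\sqrt\lambda+\frac1{2\sqrt\lambda}.$$
Therefore $|\sqrt\lambda-\sqrt\rho-1|\le1$, which gives $\rho\le\lambda<2\rho$ and $Z<2\rho$. Also
$$Z/\sqrt{\rho\lambda}\le1+\rho^{-1/2}+\rho^{-3/2}/4<1.01415,$$
so
$$\rho\lambda>\tfrac{35}{36}Z^2. \tag{8}$$

**Step 2 (a minimal counterexample).** Put $\Phi(G)=Tn-2m$. Inequality (6) asks for a set $U=V\setminus S$, inducing disjoint cliques with fewer than $2\rho$ nodes each, such that
$$\lambda\big(\rho\,\omega(G[U])+|U|\big)\ge\Phi(G).$$
The empty graph has such a set. Let $G$ be a counterexample with the fewest nodes. For $X\subseteq V$,
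$$\Phi(G)-\Phi(G-X)=\sum_{u\in X}\big(T-\deg u-|N[u]\setminus X|\big).$$

Write $\|X\|=|X|/Z$ and $x_u=\|N[u]\|$. If $\deg u\ge T/2$, then a solution for $G-u$ also solves $G$. Hence $x_u<1$ for every $u$.

Let $J$ be a nonempty independent set. Adding $J$ to a solution for $G-N[J]$ increases its value by $\lambda(\rho+1)|J|$, and this must be less than $\Phi(G)-\Phi(G-N[J])$. Since $T-\deg u<Z(2-x_u)$, inequality (8) gives
$$\frac1Z\sum_{u\in N[J]}\big(2-x_u-\|N[u]\setminus N[J]\|\big)>\frac{35}{36}|J|. \tag{9}$$

Take $J=\{v\}$ with $v$ of minimum degree. Then $x_v(2-x_v)>35/36$, so $x_u>5/6$ for all $u$. Every summand in (9) is therefore below $7/6$. Taking $J=\{u,v\}$ now shows that distinct nonadjacent nodes satisfy
$$\|N[u]\cup N[v]\|>\tfrac53,\qquad\text{and hence}\qquad\|N[u]\cap N[v]\|<\tfrac13. \tag{10}$$

**Step 3 (large cliques partition the nodes).** Call a maximal clique $C$ *large* if $\|C\|>2/3$. A node outside $C$ has a nonneighbor in $C$, so (10) gives
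$$\|N[v]\cap C\|<\tfrac13\qquad(v\notin C). \tag{11}$$
If two distinct large cliques shared a node, both would lie in its closed neighborhood. They would then share more than $Z/3$ nodes, contradicting (11). So large cliques are disjoint.

Suppose that some node lies in no large clique. Let $v$ be such a node of smallest degree, and put
$$B=\{u\in N[v]:\ \|N[u]\setminus N[v]\|\le\tfrac13\}.$$
By (10), $B$ is a clique. It contains $v$, so $\|B\|\le2/3$. By (11), no node of $B$ lies in a large clique, so $x_u\ge x_v$ for $u\in B$.

Apply (9) to $J=\{v\}$. The summands on $B$ are at most $2-x_v$, and the others are below $2-\frac56-\frac13=\frac56$. Hence
$$\frac{35}{36}<\frac23(2-x_v)+\frac56\Big(x_v-\frac23\Big)=\frac79+\frac{x_v}6<\frac{34}{36},$$
a contradiction. Thus the large cliques partition $V$.

**Step 4 (the attack).** Let $H$ consist of the links between different large cliques. Its maximum degree is below $Z/3$, and each large clique has more than $2Z/3$ nodes. Let $U$ be the independent set of $H$ given by Lemma 6. The components of $G[U]$ are its intersections with the large cliques. They are nonempty cliques with fewer than $Z<2\rho$ nodes.

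Let $K_v$ be the size of the large clique containing $v$, and let $h_v=\deg_Hv+1$. Then $\deg_Gv=K_v+h_v-2$. By (7),
$$\lambda\big(\rho\,\omega(G[U])+|U|\big)\ge\sum_v\Big(\frac{\rho\lambda}{K_v}+\frac\lambda{h_v}\Big)\ge\sum_v(T-\deg_Gv)=\Phi(G).$$
So $G$ is not a counterexample. ∎

## V. Strategic Design and Network Resilience

### A. Unknown Attack Cost

The network of Proposition 2 depends only on $n$ and $d$. It deters every pair $(a,\rho)$ with
$$\rho\le\sigma(d)\qquad\text{and}\qquad a+\rho<\lfloor d\rfloor.$$
If $d\ge5200$, then $\sigma(d)>5000$. Proposition 1 and the minimum degree bound then show that no sequence of networks of average degree $d+o(1)$ deters any other pair. For deterrence on such a budget, knowing the attack cost brings no asymptotic advantage.

### B. Equilibrium Design

A designer may prefer an outage to the cost of deterrence. When planned links are cheap enough, $\theta$ also describes the subgame perfect equilibrium (SPE).

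**Proposition 4.** *Fix $a\ge0$, $\rho\ge5000$ and $\gamma=c_D/c_A\in(0,1/\rho]$, and assume (1). In every SPE of the node game, the designer builds $\theta(\rho)n/2+o(n)$ links.*

*Proof.* Measure the designer's loss (link cost plus outage) in units of $c_A$. Put $x=\theta(\rho)n/2-m$. By (6), the attacker's best response causes an outage of at least $\max\{0,\ 2x/\lambda-\rho\}$. The loss is therefore at least
$$\gamma\theta(\rho)n/2+\varepsilon|x|-\rho,\qquad\text{where }\varepsilon=\min\{\gamma,\ 2/\lambda-\gamma\}>0.$$

Now use Proposition 2 with any fixed $d>\theta(\rho)$. Since $\lfloor d\rfloor\ge\sigma(d)$, an attack with nonnegative payoff has $\omega-1\le a/(\sigma(d)-\rho)$. The loss is then $\gamma dn/2+O(1)$. Letting $d$ decrease to $\theta(\rho)$ shows that $x=o(n)$ in equilibrium. ∎

### C. Maximum Tenacity

The *tenacity* of a connected noncomplete graph is the minimum, over cuts $S$, of $(|S|+t)/\omega(G-S)$. Here $t$ is the order of a largest component of $G-S$.

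**Proposition 5.** *For each fixed real $d\ge5200$, the maximum tenacity of a connected graph with $n$ nodes and $\lfloor dn/2\rfloor$ links tends, as $n\to\infty$, to*
$$\sigma(d)=d-2\sqrt d+3+O(d^{-1/2}).$$

*Proof.* For fixed $\rho>\sigma(d)$, Proposition 3 gives $\rho\omega-|S|=\Omega(n)$ and $t<2\rho$. So the tenacity is at most $\rho$ for large $n$.

Conversely, take the graph of Proposition 2 for some $d'\in[47,d)$ and add links to reach the required number. With $\sigma'=\sigma(d')$, all cuts still satisfy $|S|\ge\sigma'(\omega-1)$. If $t\ge\sigma'$ or $|S|\ge\sigma'\omega$, the ratio is at least $\sigma'$. Otherwise $n\le|S|+t\omega\le2\sigma'\omega$, and the ratio is at least $\sigma'-O(1/n)$. Let $d'$ increase to $d$. The expansion of $\sigma$ follows from Lemma 3(i). ∎

By the proof of Lemma 2(ii), the tenacity of $H_{d,n}$ is at most $\lfloor d/2\rfloor+o(1)$.

## VI. Case Studies

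Consider $n=120$ relay drones with $c_A=1/1200$, $c_R=9/1200$ and $\tau_R=4/1200$. Then (1) holds, $\rho=9$ and $a=4$.

The band network with $10$ rows and $30$ columns has degree $14$ and $840$ links. Lemma 5 gives $|S|\ge9\omega-4$, so it is deterrent. It is also optimal, because $d_0=14$.

The Harary network with the same $840$ links fails. Removing three separated runs of seven drones costs $21c_A$ and, at the right time, earns $22c_A$. In fact every $H_{k,120}$ with $k\le17$ fails, since sparing only drones $0,9,\dots,108$ costs $107c_A$ and earns $112c_A$. A Harary design thus needs at least $1080$ links.

More generally, let $\rho$ be a perfect square and $a<2\sqrt\rho-1$. Lemma 5 with $\beta=\sqrt\rho$ and $y=\sqrt\rho+1$ gives the following comparison for large networks.

| $\rho$ | 4 | 9 | 25 | 100 | 10000 |
|---|---|---|---|---|---|
| Harary degree, at least | 8 | 18 | 50 | 200 | 20000 |
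| Band degree | 7 | 14 | 34 | 119 | 10199 |

## VII. Conclusion

Over a long horizon, against an attacker who chooses the time, the degree of Harary networks can be improved only by rounding when links are attacked. When nodes are attacked and $\rho\ge5000$, the optimal asymptotic average degree is exactly $\max\{\lfloor a+\rho\rfloor+1,\theta(\rho)\}$. The saving approaches a factor of two as $\rho$ grows with $a=o(\rho)$.

The constant $5000$ comes from (8) and has not been optimized. For $36\le\rho<5000$, the minimum degree bound shows that the construction is asymptotically within a factor $1+2/\sqrt\rho$ of optimal. Its exact optimality in that range remains open when $\theta(\rho)>d_0$.

## Appendix: Proof of Lemma 4 for Twisted Band Networks

Since $\beta,y\ge5$ and $r=\beta(y-1)$, we have
$$w_i>\beta-1\ge4,\qquad r-5-y\ge\max\{r/2,\ \beta+y-2\}\ge\delta-r. \tag{12}$$

Every range $A$ of consecutive rows satisfies
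$$w(A)\le\beta|A|+\min\{|A|,y\}. \tag{13}$$
The bound with $|A|$ holds because $w_i<\beta+1$. If $\kappa$ is an integer, then $w_i=\beta$. If $y$ is an integer, split each interval $[i\beta,i\beta+\kappa)$ into $y$ consecutive pieces of length $\beta$. As $i$ runs over $A$, the pieces in a fixed position form an interval with fewer than $\beta|A|+1$ integers. So the rows of $A$ hold at most $\kappa|A|+y$ nodes, which proves (13).

On the circle $\mathbb R/q\mathbb Z$, let
$$O=\bigcup_{i\in X}[i\beta+4,\ i\beta+\kappa).$$
Every integer point of $O$ is a column of $\Gamma(X)$. If $O$ is the whole circle, then $s(X)=w(Y)$. This exceeds $r$ when $|X|\le p/2$, so both claims hold.

Otherwise, each maximal arc of $O$ has the form $[i\beta+4,\ i'\beta+\kappa)$, and the corresponding ranges $A=\{i,\dots,i'\}$ cover $X$. Such an arc contains more than $\beta|A|+r-5$ integers. By (13),
$$s(X)\ge|\Gamma(X)\setminus O|+\sum_A\big(r-5-\min\{|A|,y\}+w(A\setminus X)\big). \tag{14}$$
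With (12), this proves (ii). It also proves (i) if there are at least two arcs. If $|X|=1$, then $s(X)=r$ directly.

It remains to prove (i) when there is one range $A=\{i,\dots,i'\}$ and $2\le|X|\le p/2$. If $|A\setminus X|\ge y+5$, then (14) suffices. Otherwise $|A|<p/2+y+5$. Since $p\ge10\kappa\ge50y$, we have $|A|+L\le p$ and $L\ge2y$.

Let $A'$ consist of the last $\min\{|A|,\lceil y\rceil\}$ rows of $A$, so that $|A'|\ge2$. For $h\in A'\cap X$, the four columns $F_{h+L}$ belong to $\Gamma(X)$. They lie in $[i'\beta+\kappa,\ i\beta+q)$, and hence outside $O$. These sets of columns are disjoint for different $h$. Each $h\in A'\setminus X$ contributes at least $4$ to $w(A\setminus X)$. Thus (14) gives
$$s(X)\ge r-5-|A'|+4|A'|>r.\qquad∎$$
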